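# A FLOW THAT SORTS LISTS BUT SCRAMBLES FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Brockett's equation $\dot H=[H,[H,N]]$ for bounded symmetric operators. Let $N$ be multiplication on $L^2[0,1]$ by a continuous, strictly decreasing function, and let $Q$ be multiplication by a bounded, nonconstant, increasing function $q$. Put $H(0)=\Theta^TQ\Theta$, with $\Theta$ orthogonal and $\Theta-I$ of trace class. The matrix case suggests that $H(t)$ should tend to the decreasing rearrangement of $q$. We show that for Baire generic $\Theta$ it accumulates instead, in the strong operator topology, at every symmetric operator whose spectrum lies in that of $Q$. For such $N$ the flow on the symmetric contractions is topologically mixing in this topology. We also determine exactly the bounded symmetric $N$ for which every solution converges weakly.

## Introduction

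An analog device that sorts lists of every length might be expected to sort a continuum. Brockett [1] showed that

$$\dot H=[H,[H,N]]=NH^2+H^2N-2HNH \tag{1}$$

sorts the entries of a diagonal matrix $Q$ when started from $\Theta^TQ\Theta$, for almost every orthogonal $\Theta$. He then proposed the equation

$$\frac{\partial\phi(t,x,y)}{\partial t}=\int_0^1\phi(t,x,z)\phi(t,z,y)\,(p(x)+p(y)-2p(z))\,dz,$$

with $p$ strictly decreasing, as a means of computing monotone rearrangements. This is (1) written for the kernel $\phi$ of $H$, with $N$ multiplication by $p$. Theorem 7 of [1] asserts that $\phi$ tends weakly to $\gamma(x)\delta(x-y)$ for some decreasing $\gamma$.

A square integrable symmetric kernel can only give $\gamma=0$. Its Hilbert–Schmidt norm is conserved, and no nonzero multiplication operator is Hilbert–Schmidt. To present a function $q$ to this device one should therefore proceed as for lists: let $Q$ be multiplication by $q$ and, since $Q$ is an equilibrium, rotate it slightly. We use rotations $\Theta$ with $\Theta-I$ of trace class. On these the equation is still a gradient flow with a finite, increasing potential.

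Our main result, theorem 2, is that convergence then fails as badly as conservation of the spectrum permits. Suppose that $q$ is nonconstant and has its infimum at the left end of the interval and its supremum at the right end. For generic $\Theta$, the strong limit points of the solution are all the symmetric operators with spectrum in that of $Q$. The solution returns forever to the decreasing rearrangement of $q$, to every other rearrangement, and to operators which are not diagonal at all. Thus theorem 7 of [1] fails once a diagonal term is admitted in the kernel. Theorems 4 and 5 say what survives. Among continuous $q$, exactly those already sorted give convergence for all small rotations. For general $N$, weak convergence of all solutions is equivalent to a simple spectral condition.

The closest earlier work we know is of three kinds.

(i) Bach and Bru [2] proved global existence for bounded operators, and convergence when $H(0)$ and $N$ are Hilbert–Schmidt. Boutin and Raymond [3] treated a wider class of bracket flows of Hilbert–Schmidt operators.

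(ii) Deift, Li and Tomei [4] and Mielke [5] studied diagonalizing flows of infinite matrices. Monotone partial traces, which we use in theorem 5, are familiar from that subject.

(iii) Hastings [6] showed that under (1) the range of an operator on a lattice can grow exponentially in time. Our proof depends on showing that the solutions we need spread only polynomially.

We also borrow Shilnikov's boundary value method for passing a saddle [7], Birkhoff's category argument for dense orbits, and the known solution of (1) for projections [8].

## A Gradient Flow on Orthogonal Operators

Hilbert spaces are real and separable, and operators are bounded. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. If

$$\dot\Theta=\Theta\,[\Theta^TQ\Theta,N] \tag{2}$$

and $\Theta(0)$ is orthogonal, then $\Theta(t)$ exists and is orthogonal for all real $t$, and $H=\Theta^TQ\Theta$ solves (1). We call $\Theta$ the *frame* of $H$. When $\|Q\|,\|N\|\le1$, Gronwall's inequality shows that a change in the initial value, or in $Q$ or $N$, is magnified by at most $Ce^{C|t|}$ in time $t$.

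Let $\mathcal G$ be the group of orthogonal $\Theta$ with $\Theta-I$ of trace class. It is complete in the metric $\|\Theta-\Theta'\|_1$. If $Q$ commutes with $N$, then $[H,N]=[H-Q,N]$ has trace norm at most $C\|\Theta-I\|_1$. Hence (2) preserves $\mathcal G$, and on $\mathcal G$

$$\frac{d}{dt}\operatorname{tr}N(H-Q)=\|[H,N]\|_2^2. \tag{3}$$

Our first lemma describes how one space is erased by exchanging its contents with another. Let $N=0\oplus N_1$ on $\mathcal R\oplus\mathcal X$, with $0<\delta\le N_1\le 1$. Let $s$ be a symmetric operator on a space $\mathcal E$, with $\delta\le s\le1$. Let $\Phi:\mathcal E\to\mathcal R\oplus\mathcal X$ be an isometry with components $W$ and $Y$. Then $H=I-\Phi s\Phi^T$ solves (1) when $\dot\Phi=-[H,N]\Phi$, that is, when

$$\dot W=WsG,\qquad \dot Y=YsG-N_1Ys,\qquad G=Y^TN_1Y. \tag{4}$$

This is a form of the Oja–Brockett flow. Note that $\|[H,N]\|\le2\|Y\|$, and likewise for Hilbert–Schmidt norms.

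**Lemma 1:** Suppose that $W(0)$ is invertible and $W(0)W(0)^T\ge\omega>0$. Put $\lambda=\log(1/(\delta\omega))$. The following hold for $t\ge0$.

(a) $W(t)$ is invertible and $W(t)W(t)^T\ge\delta\omega$.

(b) If $Y(0)$ has rank at most $m$, then $\|Y(t)\|_2^2\le m\lambda\exp(-2\delta^2t/(1+\lambda))$.

(c) There are $\epsilon_0,c,C>0$, depending only on $\delta$, such that $\|Y(0)\|\le\epsilon_0$ implies $\|Y(t)\|\le Ce^{-ct}\|Y(0)\|$.

**Proof:** For given $G(t)$ the equation for $W$ is linear, so $W$ remains invertible. The derivative of $WsW^T$ is $2WsGsW^T\ge0$. Thus $WW^T\ge WsW^T\ge\delta\omega$.

In case (b), $Y$ remains Hilbert–Schmidt. Since $W^TW=I-Y^TY$, we can define $\Lambda=-\log\det W^TW$. The spectrum of $W^TW$ lies in $[e^{-\lambda},1]$, and therefore

$$\|Y\|_2^2\le\Lambda\le(1+\lambda)\|Y\|_2^2,\qquad \Lambda(0)\le m\lambda.$$

Equation (4) gives $\dot\Lambda=-2\operatorname{tr}(sG)\le-2\delta^2\|Y\|_2^2$, which proves (b).

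For (c), put $U=YW^{-1}$ and $M=WsW^{-1}$. Then $\dot U=-N_1UM$. If $M$ is frozen at $M(0)$, the solution of this equation is

$$\frac1{2\pi i}\oint(\zeta-N_1)^{-1}U(0)\,e^{-t\zeta M(0)}\,d\zeta,$$

where the contour surrounds $[\delta,1]$ in the half plane $\operatorname{Re}\zeta\ge\delta/2$. For small $\epsilon_0$ we have $\|W(0)^{-1}\|\le2$, so the frozen propagator has norm at most $Ce^{-\delta^2t/2}$. By variation of constants,

$$\|Y(t)\|\le\|U(t)\|\le Ce^{-\delta^2t/4}\|Y(0)\|$$

for as long as $\|W(t)-W(0)\|$ stays below a small constant depending on $\delta$. Since $\|\dot W\|\le\|Y\|^2$, it stays below that constant forever if $\epsilon_0$ is small. ∎

Next we join a solution arriving at an equilibrium to one leaving it. Suppose that $H_*$ commutes with $N$ and that both have norm at most one. Take $Q=H_*$ in (2) and write

$$\Theta=\operatorname{Cay}\Omega=(I+\Omega)(I-\Omega)^{-1},\qquad \Omega^T=-\Omega.$$

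The equation becomes

$$\dot\Omega=\tfrac12(I+\Omega)[H,N](I-\Omega)=L\Omega+R(\Omega),\qquad L\Omega=[[H_*,\Omega],N], \tag{5}$$

where $R$ contains the terms of degree at least two. On the skew Hilbert–Schmidt operators $L$ is self-adjoint. Let $\Pi_+$ and $\Pi_-$ be its spectral projections for $(0,\infty)$ and $(-\infty,0]$.

**Lemma 2:** For each $c>0$ there are $\kappa,\tau_0>0$, independent of $H_*$ and $N$, with the following property. Let $\alpha$ and $\beta$ solve (5), with

$$\|\alpha(t)\|\le\kappa e^{-ct}\quad(t\ge0),\qquad \|\beta(t)\|_2\le\kappa e^{ct}\quad(t\le0).$$

For every $\tau\ge\tau_0$ there is a solution $\Omega$ on $[0,\tau]$ such that $\Omega(0)-\alpha(0)$ lies in the range of $\Pi_+$ and

$$\|\Omega(0)-\alpha(0)\|\le2e^{-c\tau/2},\qquad\|\Omega(\tau)-\beta(0)\|\le2e^{-c\tau/2}.$$

The proof, which needs no gap in the spectrum of $L$, is in the appendix.

## The Spread of a Perturbation

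We will first construct a rotation which is small only in operator norm. To make it small in trace norm we must show that few of its directions matter.

In this section all objects may depend on a large time $T$, and $\|H\|,\|N\|\le1$. Constants are independent of $T$. We use the following terms.

- A quantity is *negligible* if it is $O(e^{-cT^2})$ for some $c>0$. Multiplication by $e^{CT}$ preserves this property.
- A set of vectors is *thin* if its members are at uniformly negligible distance from a subspace of dimension $O(T^C)$. A family of operators is thin if the images of the unit ball together form a thin set.
- A *word* of a solution $H$ is a product of at most $2T^2$ factors, each equal to $N$ or to some $H(t)$ with $0\le t\le T$. The empty product is allowed.
- A solution *spreads slowly* if its words, applied to any thin set of uniformly bounded vectors, produce a thin set.

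**Lemma 3:** Let $H$ and $H'$ solve (1) with the same $N$, and put $D=H'-H$.

(a) If $H$ spreads slowly and $D(t_0)$ is thin for some $t_0\in[0,T]$, then $\{D(t):0\le t\le T\}$ is thin and $H'$ spreads slowly.

(b) If $\xi$ is a unit vector and $D(0)w\xi$ is uniformly negligible over all words $w$ of $H$, then $D(T)\xi$ is negligible.

**Proof:** Subtraction gives

$$\dot D=H'DN+DHN+NH'D+NDH-2H'ND-2DNH.$$

Only $H$ and $N$ occur to the right of $D$. Iterate the corresponding integral equation from $t_0$, keeping the terms of order at most $n=\lfloor T^2\rfloor$. The remainder has norm at most $2(8T)^{n+1}/(n+1)!$, which is negligible. Up to this error, $D(t)$ is an integral of operators

$$\pm\,a\,D(t_0)\,w,\qquad \|a\|\le1,\quad w\text{ a word of }H,$$

against a measure of mass at most $e^{8T}$. Taking $t_0=0$ proves (b).

Since $D$ is symmetric, we may transpose these operators to $\pm w^TD(t_0)a^T$. The transpose of a word is a word, so the first assertion of (a) follows. Finally, a word of $H'$ differs from the corresponding word of $H$ by a telescoping sum of at most $2T^2$ terms $wD(t)a$, with $w$ a word of $H$ and $\|a\|\le1$. These terms form a thin family. Hence $H'$ spreads slowly. ∎

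## Steering by the Initial Frame

In this section and the next, $p$ is continuous and strictly decreasing on $[0,1]$, and $q$ is bounded and measurable. The operators $N$ and $Q$ are multiplication by $p$ and $q$ on $L^2[0,1]$. Let $\Sigma$ be the spectrum of $Q$, which is the essential range of $q$.

We say that $q$ is *reversed* if it is not essentially constant and, for every $0<\delta<1$,

$$\operatorname*{ess\,inf}_{[0,\delta]}q=\min\Sigma,\qquad \operatorname*{ess\,sup}_{[1-\delta,1]}q=\max\Sigma.$$

Every increasing function which is not essentially constant is reversed.

**Theorem 1:** Let $q$ be reversed. Fix $\Theta_0\in\mathcal G$, orthonormal vectors $\xi_1,\dots,\xi_r$, numbers $b_1,\dots,b_r\in\Sigma$, and $\epsilon>0$. For every sufficiently large $T$ there is $\Theta\in\mathcal G$ with $\|\Theta-\Theta_0\|_1<\epsilon$ such that the solution with $H(0)=\Theta^TQ\Theta$ satisfies

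$$\|H(T)\xi_j-b_j\xi_j\|<\epsilon,\qquad 1\le j\le r.$$

The idea is that a very short interval carries as large a Hilbert space as a long one. We exchange the contents of nearly all of $[0,1]$ with a reservoir near the right end. The desired values are then released from a second reservoir near the left end.

**Proof:** Adding constants to $p$ and $q$ has no effect on (2), and multiplying them by positive constants rescales time. We may thus assume that $p(0)=1$, $p(1)=0$, $\min\Sigma=0$ and $\max\Sigma=1$. The essential range $\Gamma$ of the pair $(p,q)$ contains $(0,1)$ and $(1,0)$. Choose points $(a_j,b_j)\in\Gamma$, taking $a_j=1$ when $b_j=0$. Define

$$X=\{x:\ \delta\le p(x)\le1-\delta,\quad |p(x)-a_j|\ge\delta\text{ for all }j,\quad q(x)\notin(1-\delta,1)\}.$$

As $\delta\to0$, this set increases to a set of full measure.

The operator $\Theta_0-I$ is normal and of trace class. After a small change in $\Theta_0$, we may therefore assume that it is the identity on the orthogonal complement of a finite dimensional space $F$ containing the $\xi_j$. For small $\delta$, an element of $\mathcal G$ close to $I$ carries $F$ into $\mathcal X=L^2(X)$. Conjugating $\Theta_0$ and moving the $\xi_j$ by this element, we may assume that $F\subset\mathcal X$. We also take $\delta\le1-b_j$ whenever $b_j<1$. Constants below may depend on all these data, but not on $T$.

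*Step 1. A model.* We replace the complement of $X$ by ideal reservoirs. Let $\mathcal E=L^2(X\cap\{q<1\})$, and let $\mathcal R$ be a second copy of $\mathcal E$ on which $N=0$ and $Q=I$.

Let $\mathcal Y$ be a finite dimensional space with the following orthonormal basis of joint eigenvectors of $(N,Q)$. For each $j$ with $b_j<1$:

- if $a_j=1$, take a vector $e_j$ with eigenvalues $(1,b_j)$;
- if $a_j<1$, take $e_j$ with eigenvalues $(1,0)$ and $e_j'$ with eigenvalues $(a_j,b_j)$.

Until the last step we work on $\mathcal R\oplus\mathcal X\oplus\mathcal Y$, with $\Theta_0$ equal to the identity on the new summands.

Put $\eta=\exp(-T^{1/8})$. Let $V_0^T$ rotate each vector of $\mathcal E$ through the angle $\eta$ toward its copy in $\mathcal R$, rotate each $e_j'$ through the angle $\eta$ toward $e_j$, and fix everything orthogonal to these planes. Let $H^\circ$ be the solution with initial frame $V_0$.

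Write $s=1-q$. Solving (4) pointwise shows that on $\mathcal R\oplus\mathcal E$ the operator $H^\circ(t)$ is multiplication by

$$I-s\,g(tps+\log\tan\eta),\qquad g(u)=\frac1{1+e^{2u}}\begin{pmatrix}e^{2u}&e^u\\e^u&1\end{pmatrix}. \tag{6}$$

On $\mathcal X\ominus\mathcal E$ it is the identity. On the plane of $e_j,e_j'$ it is

$$b_j\,g\big(tb_j(1-a_j)+\log\tan\eta\big), \tag{7}$$

where $b_j(1-a_j)>0$.

We claim that $H^\circ$ spreads slowly. For $0\le t\le T$, the entries of $g(ty+\log\tan\eta)$ are analytic and bounded by one in the strip $|\operatorname{Im}y|\le1/(2T)$. Bernstein's theorem [9, Theorem 8.2] gives polynomials of degree $n$ approximating them on $[0,1]$ within $CTe^{-cn/T}$. Take $n=\lfloor T^3\rfloor$. On $\mathcal R\oplus\mathcal X$, each word of $H^\circ$ is then negligibly close to multiplication by a matrix of polynomials in $p,q$ of degree $O(T^5)$. Applied to a space of dimension $d$, all such matrices together span a space of dimension $O(T^{10}d)$. Since $\dim\mathcal Y$ is fixed, the claim follows.

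*Step 2. Erasing.* Let $\Theta_1$ solve (2) with $\Theta_1(0)=V_0\Theta_0$, and let $H_1$ be the corresponding solution of (1). The operator $H_1(0)-H^\circ(0)$ has rank at most $2\dim F$. By lemma 3, $H_1$ spreads slowly and $H_1-H^\circ$ is thin on $[0,T]$.

On $\mathcal Y$ the two solutions agree. On $\mathcal R\oplus\mathcal X$, lemma 1 applies to $H_1$, with $\Phi=\Theta_1^T|_{\mathcal E}$ and $\omega=\sin^2\eta$. If $P_{\mathcal X}$ is the projection onto $\mathcal X$, then

$$Y=P_{\mathcal X}(I-H_1)\Phi s^{-1}.$$

By (6), $\|P_{\mathcal X}(I-H^\circ(t))\|\le e^{-\delta^2t}\cot\eta$. At time $t_1=T^{1/2}$, therefore, $Y$ is within $\rho=O(e^{-c\sqrt T})$ of an operator of rank at most $m=O(T^C)$.

At that time let $P$ be the spectral projection of $Y^TY$ for $(\rho^2,\infty)$. Its rank is at most $m$. Define

$$\hat Y=YP,\qquad \hat W=W\big(P+(I-P)(W^TW)^{-1/2}\big).$$

These are the components of an isometry within $C\rho$ of $\Phi(t_1)$. Moreover $\hat W$ is invertible, and $\hat W\hat W^T\ge WW^T\ge\delta\sin^2\eta$ by lemma 1(a).

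Let this isometry evolve by (4) until $t_2=t_1+T^{1/4}$. Lemma 1(b), with $\lambda=O(T^{1/8})$, and Gronwall's inequality give

$$\|Y(t_2)\|\le CT^Ce^{-cT^{1/8}}+Ce^{CT^{1/4}}\rho.$$

The right side tends to zero as $T\to\infty$. Lemma 1(c) and (7) now show that

$$\|[H_1(t_2+t),N]\|\le o(1)\,e^{-ct},\qquad t\ge0.$$

Thus $\Theta_1(t)$ has a norm limit $\Theta_*$, and

$$\|\Theta_*^T\Theta_1(t_2+t)-I\|\le o(1)\,e^{-ct},\qquad t\geq 0. \tag{8}$$

The equilibrium $H_*=\Theta_*^TQ\Theta_*$ commutes with $N$ and preserves $\mathcal R$, $\mathcal X$ and $\mathcal Y$. It satisfies $H_*\le I$, equals $I$ on $\mathcal X$, and has $H_*e_j=b_je_j$.

*Step 3. Writing.* Let $\mathcal Y_1$ be the span of the $e_j$. Equation (1) is unchanged if time is reversed and $N$ is replaced by $I-N$. The latter operator vanishes on $\mathcal Y_1$ and is at least $\delta$ on $\mathcal X$. We can therefore apply lemma 1 backward in time on $\mathcal Y_1\oplus\mathcal X$. Use the operator $\operatorname{diag}(1-b_j)$ on $\mathcal Y_1$ for $s$, and the isometry

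$$\Phi(0)e_j=\epsilon'e_j+\sqrt{1-\epsilon'^2}\,\xi_j,$$

where $\epsilon'>0$ is small and fixed.

By lemma 1(b), $\|Y(t)\|_2$ tends to zero exponentially as $t\to-\infty$, and $W(t)$ tends to an orthogonal matrix. Multiplying $W$ on the left by the inverse of that matrix preserves (4), so we may assume that the limit is $I$. Extend the resulting solution by $H_*$ on the rest of the model, and call it $H_2$. Then $H_2(-\infty)=H_*$ and

$$\|H_2(0)\xi_j-b_j\xi_j\|\le2\epsilon',\qquad 1\le j\le r. \tag{9}$$

This includes the indices with $b_j=1$, for which $\Phi(0)^T\xi_j=0$.

We can write $H_2=\Theta_2^TH_*\Theta_2$, where $\Theta_2$ solves (2) with $Q=H_*$ and $\|\Theta_2(t)-I\|_2\le Ce^{ct}$ for $t\le0$. The frame $\Theta_2$ acts only on $\mathcal Y_1\oplus\mathcal X$ and does not depend on $T$. If $\mathcal Y_1=0$, take $\Theta_2=I$.

*Step 4. Joining.* Choose a large fixed $t_3$. By (8), lemma 2 applies for large $T$ to

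$$\operatorname{Cay}\alpha(t)=\Theta_*^T\Theta_1(t_2+t),\qquad \operatorname{Cay}\beta(t)=\Theta_2(t-t_3),\qquad \tau=T-t_2-t_3.$$

Let $\Theta_3$ solve (2) with $\Theta_3(t_2)=\Theta_*\operatorname{Cay}\Omega(0)$, and put $H_3=\Theta_3^TQ\Theta_3$. Gronwall's inequality gives

$$\|H_3(T)-H_2(0)\|\to0,\qquad \|\Theta_3(0)-V_0\Theta_0\|\le Ce^{Ct_2-c\tau/2}\le\eta. \tag{10}$$

We also need to know that $H_3$ spreads slowly. The skew Hilbert–Schmidt operators supported on $\mathcal R\oplus\mathcal X$ form an invariant subspace for $L$. If such an operator $\Xi$ has off-diagonal block $\Xi_1:\mathcal R\to\mathcal X$, then

$$\langle\Xi,L\Xi\rangle=-2\operatorname{tr}\big(\Xi_1^T\,N|_{\mathcal X}\,\Xi_1\,(I-H_*)|_{\mathcal R}\big)\le0.$$

The range of $\Pi_+$ is therefore orthogonal to this subspace, and its members have rank at most $2\dim\mathcal Y$. The identity

$$\operatorname{Cay}\Omega-\operatorname{Cay}\alpha=2(I-\Omega)^{-1}(\Omega-\alpha)(I-\alpha)^{-1}$$

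shows that $H_3(t_2)-H_1(t_2)$ has rank at most $4\dim\mathcal Y$. By lemma 3(a), $H_3$ spreads slowly.

*Step 5. Reducing the rank.* Write $\Theta_3(0)=V\Theta_0$. By (10), $V=\operatorname{Cay}A$ with $\|A\|\le C\eta$. The vectors $w\xi_j$, with $w$ a word of $H_3$, are negligibly close to a space $Z$ of dimension $O(T^C)$. Put

$$Z_1=\Theta_0Z+V^TQV\Theta_0Z,\qquad Z_2=(I-A)^{-1}Z_1.$$

Let $P'$ be the projection onto $Z_2+AZ_2$, and set $V'=\operatorname{Cay}(P'AP')$. Since $P'AP'=A$ on $Z_2$, we have $V'=V$ on $Z_1$. It follows that $V'^TQV'=V^TQV$ on $\Theta_0Z$.

The solution $H_4$ with initial frame $V'\Theta_0$ thus agrees with $H_3$ on $Z$ at time zero. By lemma 3(b), $(H_4(T)-H_3(T))\xi_j$ is negligible. At the same time,

$$\|V'-I\|_1\le CT^C\eta\to0. \tag{11}$$

*Step 6. Returning to $[0,1]$.* The operator $V'-I$ involves only a finite dimensional subspace $\mathcal R_1$ of $\mathcal R$. Choose an orthonormal basis of $\mathcal R_1\oplus\mathcal Y$ consisting of joint eigenvectors of $(N,Q)$. Each pair of eigenvalues belongs to $\Gamma$, and has a neighborhood whose inverse image under $(p,q)$ misses $X$.

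Since Lebesgue measure has no atoms, we can assign to the basis vectors disjoint sets of positive measure outside $X$, on which $(p,q)$ is within $e^{-T^2}$ of the corresponding pair. Identify each basis vector with the normalized indicator function of its set. Extended by the identity, $V'\Theta_0$ becomes an element $\Theta$ of $\mathcal G$.

If $p$ and $q$ were exactly equal to the prescribed eigenvalues on these sets, the solution with initial frame $\Theta$ would agree with $H_4$ on $\mathcal R_1\oplus\mathcal X\oplus\mathcal Y$. Using the actual $p$ and $q$ changes it at time $T$ by at most $Ce^{CT-T^2}$. The theorem follows from (9), (10) and (11). ∎

## Rearranging Functions

A strong limit of operators with spectrum $\Sigma$ has spectrum contained in $\Sigma$, because continuous functions of the operators also converge strongly. The next theorem says that this is the only restriction on the limit points of a typical solution.

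**Theorem 2:** Let $q$ be reversed. For all $\Theta$ in a dense $G_\delta$ subset of $\mathcal G$, the solution of (1) with $H(0)=\Theta^TQ\Theta$ has the following limit points as $t\to\infty$.

(a) Its strong limit points are all the symmetric operators with spectrum contained in $\Sigma$.

(b) Its weak limit points are all the symmetric $B$ with $\min\Sigma\le B\le\max\Sigma$. In particular they include multiplication by every measurable function with values between these bounds.

**Proof:** Let $\mathcal B$ be the set of operators described in (a). Its strong topology has a countable base. For a nonempty basic open set $O$ and an integer $n$, consider the set of $\Theta\in\mathcal G$ for which $H(T)\in O$ at some time $T>n$. This set is open.

Operators with finite spectrum are norm dense in $\mathcal B$. For such an operator, any finite set of vectors lies in the span of finitely many orthonormal eigenvectors. Hence $O$ contains a set of the form

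$$\{B\in\mathcal B:\ \|B\xi_j-b_j\xi_j\|<\epsilon,\quad 1\le j\le r\}$$

with the $\xi_j$ orthonormal and $b_j\in\Sigma$. By theorem 1 our set of frames is dense. Baire's theorem gives (a).

For (b), normalize so that $\min\Sigma=0$ and $\max\Sigma=1$. The weak limit points form a weakly closed subset of $\{0\le B\le I\}$, and by (a) they include all projections. The projections are weakly dense in this set, since any finite dimensional compression $B_0$ of $B$ is a corner of the projection

$$\begin{pmatrix}B_0&\sqrt{B_0-B_0^2}\\ \sqrt{B_0-B_0^2}&I-B_0\end{pmatrix}.\qquad∎$$

There is no conflict with (3), because the potential is not continuous in the strong topology. It cannot be replaced by one that is.

**Theorem 3:** Let $O_1$ and $O_2$ be nonempty, relatively open subsets of $\{H=H^T:\|H\|\le1\}$ in the strong topology. For every sufficiently large $T$, some solution of (1) has $H(0)\in O_1$ and $H(T)\in O_2$. That is, the flow is topologically mixing. Every strongly continuous function on this ball which is nondecreasing along all solutions is constant.

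**Proof:** Take $q(x)=2x-1$, so that $\mathcal B$ is the whole ball. Since (2) preserves $\mathcal G$, theorem 2 provides $\Theta_0\in\mathcal G$ with $\Theta_0^TQ\Theta_0\in O_1$. Apply theorem 1 to $\Theta_0$ and a target in $O_2$. A continuous monotone function is constant on the set of limit points of a solution, and by theorem 2 this set can be the whole ball. ∎

For continuous data we can say exactly when small rotations are harmless.

**Theorem 4:** Let $q$ be continuous, and let $H(0)=\Theta^TQ\Theta$. If $q$ is nonincreasing, then $H(t)\to Q$ strongly for every $\Theta\in\mathcal G$. Otherwise every neighborhood of $I$ in $\mathcal G$ contains a $\Theta$ for which $H(t)$ has no weak limit.

**Proof:** In the second case, choose $x_1<x_2$ maximizing $q(x_2)-q(x_1)$. Then $q$ is reversed on $[x_1,x_2]$. Apply theorem 2 on this interval and extend the frame by the identity.

Now let $q$ be nonincreasing. Write $\Theta(t)=I+K$, and let $k$ be the kernel of $K$. Orthogonality gives $K+K^T=-K^TK=-KK^T$. Consequently

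$$\operatorname{tr}N(H-Q)=\iint k(x,y)^2\,p(y)(q(x)-q(y))\,dx\,dy,$$

and $\iint k^2(f(x)-f(y))\,dx\,dy=0$ for every bounded $f$. Taking $f(x)=\int_0^xp\,dq$, we obtain

$$-\operatorname{tr}N(H-Q)=\iint k(x,y)^2\,d(x,y)\,dx\,dy,\qquad d(x,y)=\int_y^x(p(z)-p(y))\,dq(z).$$

The function $d$ is continuous and nonnegative, and it is positive when $q(x)\ne q(y)$. By (3), $\iint k^2d$ stays bounded and $\|[H,N]\|$ is square integrable on $[0,\infty)$. Being Lipschitz in $t$, this norm tends to zero.

We have $H-Q=\Theta^T[Q,\Theta]$. Divide $[Q,\Theta]$ into blocks according to the sets $\{i\epsilon\le q<(i+1)\epsilon\}$. The three central block diagonals have total norm at most $9\epsilon$. The remaining blocks have kernel supported where $|q(x)-q(y)|\ge\epsilon$, so their Hilbert–Schmidt norm is bounded uniformly in $t$.

Since $\epsilon$ is arbitrary, every weak limit point of $(H-Q)^2$ is compact. It also commutes with $N$. As $N$ has no eigenvalues, such a limit point is zero. Thus $\|(H-Q)v\|\to0$ for every $v$. ∎

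## The Diagonalization Problem

Theorem 2 of [1] says that every solution converges when $N$ is a diagonal matrix with distinct entries. We now find how far that statement extends. Let $N$ be any bounded symmetric operator, with spectral measure $E$. Define the possibly empty interval

$$J=\{x\in\mathbf R:\ E((-\infty,x))\text{ and }E((x,\infty))\text{ both have infinite rank}\}.$$

**Theorem 5:** The solution of (1) converges weakly as $t\to\infty$ for every bounded symmetric $H(0)$ if and only if $E(J)=0$. In that case the limit commutes with $N$. If $E(J)\ne0$, convergence fails for some projection $H(0)$.

**Proof:** Suppose that $E(J)=0$. The space is then spanned by eigenvectors of $N$, and each eigenvalue $\mu$ has a spectral projection of finite rank on at least one side of it. The symmetry $(H,N)\mapsto(-H,-N)$ lets us assume that $P=E((\mu,\infty))$ has finite rank.

For an eigenvector $v$ with eigenvalue $\nu$,

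$$\frac d{dt}\langle v,Hv\rangle=2\langle Hv,(\nu-N)Hv\rangle. \tag{12}$$

Sum this over an orthonormal eigenbasis of the range of $P$. The terms involving $PHP$ cancel in pairs, leaving

$$\frac d{dt}\operatorname{tr}PH\ge c\,\|(I-P)HP\|_2^2$$

for some $c>0$. The trace is bounded, so the right side is integrable.

Now let $Nv=\mu v$. Then $\|PHv\|^2$ is integrable. In (12) write $\mu-N=|\mu-N|-2(N-\mu)P$. The bounded function $\langle v,Hv\rangle$ is seen to have a derivative which is nonnegative up to an integrable term. Hence it converges, and $\||\mu-N|^{1/2}Hv\|^2$ is integrable. This last function is Lipschitz, so $(N-\mu)H(t)v\to0$.

It follows that $\langle v',H(t)v\rangle\to0$ for $v'$ orthogonal to the eigenspace of $\mu$. For $v'$ in that eigenspace, convergence follows by polarization. Thus $H(t)$ has a weak limit preserving every eigenspace of $N$.

Suppose instead that $E(J)\ne0$. Choose a unit vector $\xi$ with spectral support in a compact interval $[a,b]\subset J$. Each of the spectral subspaces above $b$ and below $a$ contains infinitely many mutually orthogonal, nonzero invariant subspaces. We can therefore choose unit vectors $z_1,z_2,\dots$ in mutually orthogonal invariant subspaces, and numbers $\delta_k>0$, such that $z_k$ has spectral support above $b+\delta_k$ for odd $k$ and below $a-\delta_k$ for even $k$.

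Let $T_1<T_2<\cdots$ be times to be chosen. For $l<k$ of opposite parity, put $\sigma_{kl}=(-1)^k(T_k-T_l)$ and

$$c_{kl}=-8\,\frac{\langle\xi,e^{\sigma_{kl}N}\xi\rangle}{\langle z_l,e^{\sigma_{kl}N}z_l\rangle},\qquad f_k=\xi+\tfrac18z_k+\sum_{l<k,\ k-l\text{ odd}}c_{kl}z_l.$$

For such $k$ and $l$, the only vectors occurring in both $f_k$ and $f_l$ are $\xi$ and $z_l$. Hence

$$\langle f_k,e^{\sigma_{kl}N}f_l\rangle=0. \tag{13}$$

Also $|c_{kl}|\le8e^{-\delta_l(T_k-T_l)}$. We can thus choose $T_k\to\infty$ inductively so that $\|f_k-\xi\|\le1/4$.

Let $\mathcal V$ be the closed span of the vectors $e^{-T_kN}f_k$ with $k$ odd. The projection $H(t)$ onto $e^{tN}\mathcal V$ satisfies $\dot H=(I-H)NH+HN(I-H)$, which is (1). For odd $k$ we have $H(T_k)f_k=f_k$. For even $k$, (13) gives $H(T_k)f_k=0$. Therefore $\langle\xi,H(T_k)\xi\rangle$ is alternately at least $15/16$ and at most $1/16$. ∎

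For example, let $N$ have the simple eigenvalues $\pm1,\pm\frac12,\pm\frac13,\dots$, with eigenvectors spanning the space. Every solution then converges weakly. Adjoining a single eigenvector with eigenvalue zero destroys this property.

## Relationship with Analog Computation

The matrix sorter is useful because its initial frame need not be chosen with care. For reversed functions the corresponding statement is false in the sense of category. A generic frame gives an output which never settles, and an arbitrarily small change in any frame can make the output approximate any admissible answer at a late time.

Two questions are left open. We have not shown that the kernel of $\Theta-I$ in theorem 2 can be taken smooth, and we make no assertion about frames drawn from a particular probability distribution. A convergence theorem of either kind would have to use more than smallness in trace norm and the gradient structure (3), since our solutions have both.

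## Appendix

Here we prove lemma 2. Expanding the inverses in (5) expresses $R(\Omega)$ as a series of products of $H_*$, $N$ and $\Omega$. Each product has at least two factors $\Omega$, and the coefficients of degree $k$ have absolute sum $O(k)$. For skew operators $A,\Xi$ of sufficiently small norm, with $\Xi$ Hilbert–Schmidt, it follows that

$$\|R(A+\Xi)-R(A)\|_2\le C(\|A\|+\|\Xi\|)\|\Xi\|_2,$$

$$\|R(A+\Xi)-R(A)-R(\Xi)\|_2\le C\|A\|\,\|\Xi\|_2,$$

with an absolute constant $C$.

We seek $\Omega(t)=\alpha(t)+\beta(t-\tau)+w(t)$. The equation for $w$ is $\dot w=Lw+f_w$, where

$$f_w(t)=R\big(\alpha(t)+\beta(t-\tau)+w(t)\big)-R(\alpha(t))-R(\beta(t-\tau)).$$

Consider the continuous skew Hilbert–Schmidt valued functions on $[0,\tau]$ with $\sup\|w\|_2\le e^{-c\tau/2}$. On this ball define

$$(\mathcal Fw)(t)=-e^{tL}\Pi_-\beta(-\tau)+\int_0^te^{(t-u)L}\Pi_-f_w(u)\,du-\int_t^\tau e^{(t-u)L}\Pi_+f_w(u)\,du.$$

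Each projected exponential in this formula has norm at most one.

Since $\|\alpha(u)\|\,\|\beta(u-\tau)\|_2\le\kappa^2e^{-c\tau}$, the second estimate for $R$ gives $\sup\|\mathcal F0\|_2\le C(1+\tau)e^{-c\tau}$. The first shows that $\mathcal F$ has Lipschitz constant at most

$$C\int_0^\tau\big(\kappa e^{-cu}+\kappa e^{-c(\tau-u)}+e^{-c\tau/2}\big)\,du\le C\big(2\kappa/c+\tau e^{-c\tau/2}\big).$$

For small $\kappa$ and large $\tau$ this is at most $1/2$, and $\mathcal F$ maps the ball into itself. Its fixed point gives a solution of (5) with $\Pi_-(\beta(-\tau)+w(0))=0$. The conclusions of the lemma follow from

$$\Omega(0)-\alpha(0)=\beta(-\tau)+w(0),\qquad \Omega(\tau)-\beta(0)=\alpha(\tau)+w(\tau).\qquad∎$$
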